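# HOW OFTEN SECOND ORDER MULTIPLIERS DEPEND UPON THE DIRECTION IN UNCONSTRAINED MULTIOBJECTIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – In the second order rule of Bigi and Castellani, the multipliers may change with the descent direction. For unconstrained problems with $\ell$ twice differentiable objectives, we measure the set of locally optimal values at which this change cannot be avoided. The set is empty for $\ell=2$ and countable for $\ell=3$. Its largest possible Hausdorff dimension is $1$ for $\ell=4$ and $5/2$ for $\ell=5$. For every $\ell\ge5$, the values at which some two descent directions share no multiplier form a set of dimension at most $\ell-5/2$. For every finite $k\geq 2$, this bound is attained by a problem of class $C^k$ with sufficiently many variables. For $C^\infty$ problems with $\ell\geq 3$, the sharp bound for both sets is $\ell-3$.

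**Keywords:** Second order necessary optimality conditions, descent directions, fixed multipliers, Hausdorff dimension, Whitney type examples.

## 1. INTRODUCTION

Second order necessary conditions usually supply one multiplier for each descent direction. This is the case for the scalar rule of Ben-Tal [5] and for its multiobjective extension by Bigi and Castellani [6]. It is well known that a fixed multiplier, valid for all the directions, may not exist [1, 5]. Several papers therefore give assumptions at the optimal point which guarantee one (see [2, 4, 7] and the references therein), often by means of Yuan's lemma on pairs of quadratic forms [16].

A multiobjective problem raises a further question. With $\ell$ objectives, the optimal values form a front whose dimension is typically $\ell-1$. On how large a part of this front can a fixed multiplier fail to exist? The usual tool for such questions is Sard's theorem (see [13] for scalar problems). Without constraints, failure forces the Jacobian to have rank at most $\ell-2$. For a $C^k$ problem in $n\geq\ell$ variables, Federer's form of that theorem [8] then bounds the dimension by $\ell-2+(n-\ell+2)/k$, which gives no information when $k=2$. The stratification theory of Pareto sets (see [9]) concerns generic smooth problems. We know of no earlier sharp bound for arbitrary twice differentiable ones.

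This paper deals with unconstrained problems. First, we show that, for $\ell\le5$, a fixed multiplier exists as soon as every two descent directions share a multiplier.

Then, we prove that the optimal values at which two descent directions share no multiplier form a set of dimension at most $\ell-5/2$, whatever the number of variables. The bound improves to $\ell-3$ for three or four objectives.

Next, we construct $C^k$ problems which attain the value $\ell-5/2$, for each $\ell\ge5$ and each finite $k\geq 2$. The half-integer comes from a distinction which is central in [6]: along a descent direction, some objectives vary at first order and the others only at second order. The two groups can therefore be coupled through a Hölder function of exponent $1/2$.

Finally, we show that the sharp bound for $C^\infty$ problems is $\ell-3$. Thus, among problems with at least three objectives, the bound $\ell-3$ survives under finite smoothness exactly when $\ell\le4$. For $\ell\ge6$, our bound $\ell-5/2$ covers only the failures caused by two directions.

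## 2. PRELIMINARIES

Inequalities between vectors, strict or not, are meant componentwise. We write $|\cdot|$ for the Euclidean norm and for cardinality, $e$ for a vector of ones, $\dim$ for Hausdorff dimension and $\mathcal H^s$ for Hausdorff measure. Countable sets may be finite.

Let $\ell\geq2$, $J:=\{1,\dots,\ell\}$, and let $f:\mathbb R^n\to\mathbb R^\ell$ be twice differentiable. Consider the problem

$$\min{}_{\operatorname{int}\mathbb R^\ell_+} f(x)\quad\text{subject to}\quad x\in\mathbb R^n. \tag{1}$$

A point $\bar x$ is a *local vector minimum point* of (1) iff no $x$ in some neighbourhood of $\bar x$ satisfies $f(x)<f(\bar x)$. We use the following sets:

- the *descent directions* $D(\bar x):=\{d:\nabla f(\bar x)d\le0\}$;
- the *multipliers* $\Lambda(\bar x):=\{\theta\in\mathbb R^\ell_+\setminus\{0\}:\sum_j\theta_j\nabla f_j(\bar x)=0\}$;
- the *multipliers for the direction $d$*, namely $\Lambda(\bar x,d):=\{\theta\in\Lambda(\bar x):\theta\cdot\nabla^2f(\bar x)(d,d)\ge0\}$.

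For problem (1), Theorem 4.2 in [6] states that every local vector minimum point satisfies

$$\Lambda(\bar x,d)\ne\emptyset,\qquad\forall d\in D(\bar x). \tag{2}$$

DEFINITION 2.1: *$\Sigma(f)$ is the set of the values $f(\bar x)$ of the local vector minimum points such that*
$$\bigcap_{d\in D(\bar x)}\Lambda(\bar x,d)=\emptyset.$$
*$\Sigma_2(f)\subseteq\Sigma(f)$ is the set of the values of the local vector minimum points such that $\Lambda(\bar x,d^1)\cap\Lambda(\bar x,d^2)=\emptyset$ for some $d^1,d^2\in D(\bar x)$.*

Hence (2) holds with a fixed multiplier at every local vector minimum point whose value lies outside $\Sigma(f)$.

Given $\bar x$, we split the objectives into two groups:
$$J':=\{j:\nabla f_j(\bar x)d=0,\ \forall d\in D(\bar x)\},\qquad J'':=J\setminus J'.$$
Summing suitable descent directions, we get $d^0\in D(\bar x)$ with $\nabla f_j(\bar x)d^0<0$ for all $j\in J''$. Thus every multiplier vanishes on $J''$. If a local vector minimum point has no fixed multiplier, then (2) shows that $\Lambda(\bar x)$ contains two linearly independent vectors. In particular, $|J'|\ge2$.

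LEMMA 2.1: *Let $\emptyset\neq S\subseteq D(\bar x)$. Then $\bigcap_{d\in S}\Lambda(\bar x,d)=\emptyset$ iff there exist $w\in\mathbb R^n$ and finitely many $d^i\in S$, $t_i\ge0$ such that*

$$\nabla f_j(\bar x)w+\sum_i t_i\nabla^2f_j(\bar x)(d^i,d^i)<0,\qquad j\in J'. \tag{3}$$

*Proof:* Multipliers vanish on $J''$, so (3) excludes a common one. If (3) is impossible, the convex cone of the vectors $\nabla f(\bar x)w+\sum_it_i\nabla^2f(\bar x)(d^i,d^i)$ does not meet $-\operatorname{int}\mathbb R^\ell_+$. A separating functional is then a common multiplier. $\square$

The next proof combines the rank reduction of Barvinok and Pataki [3, 11] with the rotation argument of Sturm and Zhang [14].

LEMMA 2.2: *If $\ell\le5$, then $\Sigma(f)=\Sigma_2(f)$.*

*Proof:* Suppose that (3) holds with $S=D(\bar x)$. We must reduce the sum to two terms. If $|J'|\le2$, this follows from Carathéodory's theorem for cones.

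Otherwise $|J''|\le2$. Let $K:=\{d:\nabla f_j(\bar x)d=0,\ j\in J'\}$. Set $q(d):=\prod_{j\in J''}\nabla f_j(\bar x)d$ if $|J''|=2$, and $q:=0$ otherwise. A vector $d\in K$ satisfies $q(d)\ge0$ iff $d$ or $-d$ is a descent direction.

The quadratic forms $q$ and $\nabla^2f_j(\bar x)$, $j\in J'$, define at most five nonzero linear functionals on symmetric matrices. Let $X:=\sum_it_id^i(d^i)^T$. If $X$ has rank at least three, the symmetric matrices whose range lies in that of $X$ form a space of dimension at least six. Some $Y\neq0$ in this space is annihilated by all the functionals. For a suitable real $t$, the matrix $X+tY$ is positive semidefinite and has smaller rank.

Repeating this step, we replace $X$ with $d^1(d^1)^T+d^2(d^2)^T$, where $d^1,d^2\in K$, without changing the values of the functionals. In particular $q(d^1)+q(d^2)\ge0$. The matrix is unchanged if we replace $(d^1,d^2)$ with
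$$(d^1\cos t+d^2\sin t,\ -d^1\sin t+d^2\cos t).$$
The two values of $q$ are exchanged at $t=\pi/2$, so they are equal for some $t$. Both are then nonnegative. After changes of sign, we have two descent directions satisfying (3). $\square$

Throughout the paper, for $u\in\mathbb R^2$ we set
$$\zeta(u):=(u_1^2-u_2^2,\ 2u_1u_2).$$
This is the complex square, so it maps onto $\mathbb R^2$ and $|\zeta(u)|=|u|^2$. The following variant of the classical examples [1, 5] gives a first lower bound.

*Example 2.1:* Let $\ell\ge3$, and let $\nu_1,\nu_2,\nu_3\in\mathbb R^2$ be unit vectors with zero sum. For $(u,r)\in\mathbb R^2\times\mathbb R^{\ell-3}$, set
$$f_j(u,r):=\nu_j\cdot\zeta(u)-\tfrac14|u|^2+\sum_ir_i\quad(j\le3),\qquad f_{3+i}(u,r):=-r_i .$$
Since $\max_j\nu_j\cdot\zeta(u)\ge|u|^2/2$, every $(0,r)$ is a vector minimum point. Its multipliers satisfy $\theta_1+\theta_2+\theta_3>0$. The two coordinate directions of $u$ are descent directions, and their values of $\theta\cdot\nabla^2f(d,d)$ add up to $-(\theta_1+\theta_2+\theta_3)$. Thus $\Sigma_2(f)$ contains a subspace of dimension $\ell-3$.

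## 3. UPPER BOUNDS FOR TWICE DIFFERENTIABLE PROBLEMS

Given $\zeta\in\mathbb R^2$, choose $u$ with $\zeta(u)=\zeta$ and $u_1+u_2\ge0$, and set
$$\varphi(\zeta):=\min\{u_1,u_2\}.$$
The choice is unique unless $u_1+u_2=0$, and then both choices give the same value. We have

$$\varphi(-\zeta)=-\varphi(\zeta),\qquad|\varphi(\zeta)|\le|\zeta|^{1/2}. \tag{4}$$

Indeed, $-\zeta$ is represented by $(-u_2,u_1)$ if $u_1\ge|u_2|$, and by $(u_2,-u_1)$ if $u_2\ge|u_1|$.

We first turn the lack of a common multiplier into the impossibility of a system in the image space.

LEMMA 3.1: *The set $\Sigma_2(f)$ is a countable union of bounded sets $E$ with the following property. There exist $I\subseteq J$ with $|I|\ge2$ and $|J\setminus I|\ne1$, an injective linear map $L:\mathbb R^2\to\mathbb R^I$, and positive numbers $\kappa$, $\delta$, $c_j$ $(j\notin I)$ such that, for all $y,y'\in E$, the system*

$$\begin{cases}y'_j-y_j\ge L_j\zeta-|\zeta|,& j\in I,\\[2pt] y'_j-y_j\ge-c_j\varphi(\zeta)-\kappa|\zeta|^{1/2},& j\notin I\end{cases} \tag{5}$$

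*has no solution $\zeta$ with $0<|\zeta|\le\delta$.*

*Proof:* Let $\bar x$ be as in the definition of $\Sigma_2(f)$. Choose an open ball $U\ni\bar x$, with rational centre and radius, in which $f(x)<f(\bar x)$ is impossible.

Apply Lemma 2.1 and absorb the coefficients $t_i$ into the directions. Add a small positive multiple of $d^0$ to both directions, and rescale. We obtain $w\in\mathbb R^n$ and $d^1,d^2\in D(\bar x)$ such that
$$\nabla f_j(\bar x)w+H_j^{11}+H_j^{22}<-12\quad(j\in J'),\qquad a_{ij}:=-\nabla f_j(\bar x)d^i>0\quad(j\in J'',\ i=1,2),$$
where $H^{ii'}_j:=\nabla^2f_j(\bar x)(d^i,d^{i'})$. Set
$$x(u):=\bar x+u_1d^1+u_2d^2+\tfrac14|u|^2w,\qquad\zeta:=\zeta(u).$$

- If $j\in J'$, Taylor's formula gives
$$f_j(x(u))-f_j(\bar x)\le\tfrac14(H^{11}_j-H^{22}_j)\zeta_1+\tfrac12H_j^{12}\zeta_2-3|\zeta|+o(|\zeta|).$$
Approximate the linear part, within distance $1$, by a linear form $L_j$ with rational coefficients. As $|J'|\ge2$, we can make $(L_j)_{j\in J'}$ injective. For small $u\ne0$ we get
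$$f_j(x(u))-f_j(\bar x)<L_j\zeta-|\zeta|. \tag{6}$$

- If $j\in J''$, choose a rational $c_j$ with $|a_{1j}-a_{2j}|<c_j<a_{1j}+a_{2j}$. For $u_1\ge|u_2|$ we have
$$-a_{1j}u_1-a_{2j}u_2\le-c_ju_2-\big(a_{1j}-|c_j-a_{2j}|\big)u_1,$$
and the quantity in brackets is positive. The case $u_2\ge|u_1|$ is symmetric. Hence there is a rational $\kappa>0$ such that, for small $u\ne0$ with $u_1+u_2\ge0$,
$$f_j(x(u))-f_j(\bar x)<-c_j\varphi(\zeta)-\kappa|\zeta|^{1/2}. \tag{7}$$

If $|J''|\ne1$, set $I:=J'$. If $J''=\{j\}$, choose instead the sign of $u$ so that $a_{1j}u_1+a_{2j}u_2\ge0$, and add a large multiple of $d^0$ to $w$. For small $u\neq 0$, inequality (6) still holds on $J'$, and it also holds for $j$ with $L_j:=0$. In this case set $I:=J$.

In both cases there is a rational $\delta>0$ with the following property: for each $\zeta$ with $0<|\zeta|\le\delta$, some point of $U$ satisfies (6) for $j\in I$ and (7) for $j\notin I$.

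There are countably many possible data $(U,I,L,c,\kappa,\delta)$. Group the values $f(\bar x)$ accordingly, and cut each group into bounded sets. If $y,y'$ lie in the same group, a solution of (5) gives $x\in U$ with $f(x)<y'$. This contradicts the choice of $U$. $\square$

LEMMA 3.2: *Let $E$ be as in Lemma 3.1, and let $E_\rho$ be its open $\rho$-neighbourhood for the maximum norm. As $\rho\downarrow0$, we have $\operatorname{vol}E_\rho=O(\rho^{5/2})$. If $I=J$ or $|I|=2$, then $\operatorname{vol}E_\rho=O(\rho^3)$.*

*Proof:* Let $\rho\le\min\{1,\kappa^2/2\}$. Define the linear map
$$T:\mathbb R^2\times\mathbb R\times\mathbb R\to\mathbb R^I\times\mathbb R^{J\setminus I},\qquad T(\zeta,h,\tau):=(L\zeta+he,\ \tau c).$$
For $z\in\mathbb R^\ell$, let
$$\Omega_z:=\{\xi\in[0,\delta/2]^4: z+T\xi\in E_\rho\}.$$
By Fubini's theorem, $\int\operatorname{vol}\Omega_z\,dz=(\delta/2)^4\operatorname{vol}E_\rho$. Moreover, $\Omega_z$ is empty for $z$ outside a bounded set independent of $\rho$. It is therefore enough to bound $\operatorname{vol}\Omega_z$ uniformly in $z$.

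Let $(\zeta,h,\tau)$ be a difference of two points of $\Omega_z$. Then $|\zeta|\le\delta$, and some $y,y'\in E$ satisfy $y'-y>T(\zeta,h,\tau)-2\rho e$. It follows that the inequalities

$$h+|\zeta|\ge2\rho,\qquad c_j(\tau+\varphi(\zeta))+\kappa|\zeta|^{1/2}\ge2\rho\quad(j\notin I) \tag{8}$$

cannot all hold. Indeed, if $\zeta\ne0$, they make $\zeta$ a solution of (5). If $\zeta=0$, they give $y'-y>0$, and every sufficiently small vector solves (5).

We draw two consequences. The first is

$$|\zeta|\le|h|+2\rho. \tag{9}$$

Since $\varphi$ is odd, we may exchange the two points and suppose $\tau+\varphi(\zeta)\ge0$. If (9) failed, we would have $h+|\zeta|>2\rho$ and $\kappa|\zeta|^{1/2}\ge\kappa(2\rho)^{1/2}\ge2\rho$, so (8) would hold.

For the second, suppose $h\ge2\rho$. This is impossible if $I=J$. Otherwise, one of the last inequalities in (8) fails, and (4) and (9) give $\tau\le(2h)^{1/2}+2\rho/\min_jc_j$. Hence, with $C$ independent of $z$ and $\rho$,

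$$h\ge2\rho\ \Longrightarrow\ \tau\le Ch\rho^{-1/2}. \tag{10}$$

Cut $\Omega_z$ into slices, the $s$-th consisting of the points whose third coordinate lies in $[s\rho,(s+1)\rho)$. Here $0\le s\le\delta/\rho$. For a nonempty slice, let $\tau_s^-$ and $\tau_s^+$ be the infimum and the supremum of the fourth coordinate. By (9), the projection of the slice on the first two coordinates has diameter at most $3\rho$. Its volume is thus at most $9\rho^3(\tau^+_s-\tau^-_s)$.

Let $s_1<\dots<s_N$ be the indices of the nonempty slices in one residue class modulo $3$. The third coordinates of points in the slices $s_i$ and $s_{i+1}$ differ by a number between $2\rho$ and $2(s_{i+1}-s_i)\rho$. By (10),
$$\tau^+_{s_{i+1}}-\tau^-_{s_i}\le2C(s_{i+1}-s_i)\rho^{1/2}.$$
Therefore
$$\sum_{i=1}^N(\tau^+_{s_i}-\tau^-_{s_i})=\tau^+_{s_1}-\tau^-_{s_N}+\sum_{i<N}(\tau^+_{s_{i+1}}-\tau^-_{s_i})\le\delta+2C\delta\rho^{-1/2}.$$
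Adding the three classes, we get $\operatorname{vol}\Omega_z=O(\rho^{5/2})$. If $I=J$, each class has at most one nonempty slice, so $\operatorname{vol}\Omega_z=O(\rho^3)$.

It remains to consider $|I|=2$ with $I\ne J$. Now $L$ is invertible. Cutting $E$ into finitely many pieces, we may suppose that each difference of two of its points has the form
$$y'-y=(L\zeta,\ \tau c+v),\qquad|\zeta|\le\delta,\quad v\perp c.$$
Exchange the points, if needed, so that $\tau+\varphi(\zeta)\ge0$. We claim that some $j\notin I$ satisfies

$$c_j(\tau+\varphi(\zeta))+\kappa|\zeta|^{1/2}\le|v|. \tag{11}$$

If $\zeta\ne0$, it satisfies the first group of inequalities in (5). So it violates one in the second group, which gives (11). If $\zeta=0$, apply the same argument to the vectors $L^{-1}(-te)$ and let $t\downarrow0$.

By (4) and (11), both $|\zeta|^{1/2}$ and $|\tau|$ are bounded by a constant times $|v|$. Since $|\zeta|\le\delta$, so is $|y'-y|$. Thus $E$ is a Lipschitz image of a bounded subset of $c^\perp$, a space of dimension $\ell-3$. This gives $\operatorname{vol}E_\rho=O(\rho^3)$. $\square$

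THEOREM 3.1: *Let $f:\mathbb R^n\to\mathbb R^\ell$ be twice differentiable.*

*(i) If $\ell=2$, then $\Sigma(f)$ is empty. If $\ell=3$, it is countable. If $\ell=4$, it has $\sigma$-finite $\mathcal H^1$ measure.*

*(ii) If $\ell=5$, then $\Sigma(f)$ has $\sigma$-finite $\mathcal H^{5/2}$ measure.*

*(iii) For every $\ell\ge5$, the set $\Sigma_2(f)$ has $\sigma$-finite $\mathcal H^{\ell-5/2}$ measure. In particular, $\dim\Sigma_2(f)\le\ell-5/2$.*

*Proof:* Suppose that $\operatorname{vol}E_\rho=O(\rho^a)$. A maximal $2\rho$-separated subset of $E$, for the maximum norm, then has $O(\rho^{a-\ell})$ points. Hence $E$ is empty if $a>\ell$, and $\mathcal H^{\ell-a}(E)<\infty$ otherwise. Lemmas 3.1 and 3.2 give (iii). If $\ell\le4$, the restrictions on $I$ force $I=J$ or $|I|=2$, so we can take $a=3$. Lemma 2.2 now gives (i) and (ii). $\square$

The case $\ell=2$ is a known consequence of Yuan's lemma. Example 2.1 shows that the dimensions obtained for $\ell=3,4$ cannot be lowered.

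## 4. PROBLEMS ATTAINING THE BOUND

The first lemma is a one-sided version of the construction of large sets of critical values which goes back to Whitney [15].

LEMMA 4.1: *Let $E\subset\mathbb R^\ell$ be nonempty and compact, $k\ge2$ and $N:=k\ell+1$. There exists $F\in C^k(\mathbb R^N,\mathbb R^\ell)$ such that $F(\mathbb R^N)\subseteq E+\mathbb R^\ell_+$ and each point of $E$ is the value of $F$ at a point where $\nabla F$ and $\nabla^2F$ vanish.*

*Proof:* After a translation and a dilation, $E\subset R_0:=[0,1)^\ell$. Fix an integer $m>3^k$, and set $\lambda:=m^{-N}$ and $\omega:=(3m^\ell)^{-1}$. Then $\lambda<\omega^k$.

Consider the half-open grid cubes $R\subseteq R_0$ of side $\lambda^i$, $i\ge0$, which meet $E$. They form a tree in which each cube has at most $m^{N\ell}$ children. Let $v_R$ be the upper corner of $R$ and $R^*$ its parent.

Assign to each $R$ of generation $i$ a closed cube $Z_R\subset\mathbb R^N$ of side $\omega^i$, as follows. Start with a unit cube $Z_{R_0}$. Cut $Z_R$ into $m^{N\ell}$ equal cubes, and assign the central thirds of distinct ones to the children of $R$. Let $\chi_R:\mathbb R^N\to[0,1]$ be rescaled translates of one smooth function, equal to $1$ near $Z_R$ and supported in the concentric double of $Z_R$. Define
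$$F:=v_{R_0}+\sum_{R\ne R_0}(v_R-v_{R^*})\chi_R .$$
The terms of generation $i$ have disjoint supports and $C^k$ norm $O(\lambda^i\omega^{-ki})$. Hence the series converges in $C^k$.

Suppose that $z\in Z_{R_i}$ along an infinite branch $(R_i)$. Then $F(z)=\lim v_{R_i}\in E$, and every point of $E$ is obtained in this way. Each term of the series is constant near $z$, so $\nabla F(z)=0$ and $\nabla^2F(z)=0$.

For any other $z$, let $R$ be the last cube with $z\in Z_R$, or $R:=R_0$ if there is none. Then $F(z)$ is a convex combination of $v_R$ and $v_{R'}$ for a child $R'$ of $R$. Thus $F(z)\ge v_{R'}\ge y$ for any $y\in E\cap R'$. $\square$

Optimality in our examples rests on the following inequality.

LEMMA 4.2: *For each $B\ge2$ there exist $\gamma,C_0>0$ such that*

$$u_1u_2+|u_1^2-u_2^2+\alpha|\ \ge\ \gamma|u|^2-C_0\sigma^2 \tag{12}$$

*whenever $u\in\mathbb R^2$ and $\alpha,\beta,\sigma\in\mathbb R$ satisfy*
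$$\alpha\beta\ge0,\qquad2\beta^2\le|\alpha|\le B\beta^2,\qquad u_1\ge\sigma+\beta,\qquad u_2\ge\sigma-\beta .$$

*Proof:* Exchanging $u_1,u_2$ and changing the signs of $\alpha,\beta$ if needed, we may suppose $\alpha,\beta\ge0$.

First let $\sigma=0$ and $u\ne0$. The left-hand side of (12) is positive in each of the possible cases.

- If $\beta=0$, then $\alpha=0$ and $u\ge0$, and it is at least $\max\{u_1^2,u_2^2\}$.
- If $\beta>0$ and $u_2>0$, it is at least $u_1u_2>0$.
- If $\beta>0$ and $-\beta\le u_2\le0$, it is at least $-\beta u_1+u_1^2-\beta^2+2\beta^2\ge\beta^2$.

Since $\beta\le u_1$, the admissible triples $(u,\alpha,\beta)$ with $|u|=1$ form a compact set. Using the scaling $(tu,t^2\alpha,t\beta)$, we find $\gamma>0$ such that the left-hand side is at least $4\gamma|u|^2$ when $\sigma=0$.

In general, apply this to $v:=u-(\sigma,\sigma)$. We have
$$u_1u_2\ge v_1v_2+\sigma(v_1+v_2),\qquad u_1^2-u_2^2=v_1^2-v_2^2+2\sigma(v_1-v_2).$$
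So the left-hand side of (12) is at least
$$4\gamma|v|^2-5|\sigma||v|\ \ge\ 2\gamma|v|^2-\frac{25}{8\gamma}\sigma^2\ \ge\ \gamma|u|^2-\Big(4\gamma+\frac{25}{8\gamma}\Big)\sigma^2.\qquad\square$$

We also need the Weierstrass function
$$W(t):=\sum_{i\ge0}2^{-i}\cos(2\pi4^it).$$
It is classical that $W$ is Hölder continuous of exponent $1/2$. Shen [12] proved that, for an integer $b\ge2$ and $1/b<\lambda<1$, the graph of $\sum_i\lambda^i\cos(2\pi b^it)$ has dimension $2+\log\lambda/\log b$. Hence the graph of $W$ over $[0,1]$ has dimension $3/2$.

THEOREM 4.1: *Let $\ell\ge5$, $k\ge2$ and $M\ge2$ be integers. There exist $f\in C^k(\mathbb R^{k\ell+3},\mathbb R^\ell)$ and a compact set $E\subseteq\Sigma_2(f)$ such that*
$$\dim E\ \ge\ \ell-\frac72+\frac{\log M}{\log 2M}.$$
*Moreover, each $y\in E$ is a global Pareto optimal value: $f(x)\le y$ implies $f(x)=y$.*

*Proof:* Let $\mathcal C$ be the set of the numbers
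$$b=\sum_{i\ge1}b_i(2M)^{-i},\qquad b_i\in\{0,\dots,M-1\}.$$
It is a self-similar Cantor set of dimension $\log M/\log2M$. Define on it
$$p(b):=4M^2\sum_{i\ge1}b_i(2M)^{-2i}.$$
If the digits of $b,b'\in\mathcal C$ first differ at the index $i$, with $b_i>b_i'$, then
$$\tfrac12\le(2M)^i(b-b')\le M,\qquad 2M^2\le(2M)^{2i}(p(b)-p(b'))\le4M^3 .$$
Therefore

$$2(b-b')^2\le p(b)-p(b')\le16M^3(b-b')^2\qquad\text{for } b\ge b'. \tag{13}$$

Take $\gamma,C_0$ from Lemma 4.2 with $B:=16M^3$, and set $\varepsilon:=\gamma/\ell$. Let $\psi$ be a positive multiple of $W$, so small that

$$C_0(\psi(t)-\psi(t'))^2\le|t-t'|\qquad\text{for } t,t'\in[0,1]. \tag{14}$$

For $b\in\mathcal C$, $r\in[0,1]^{\ell-4}$ and $u\in\mathbb R^2$, define the following vectors of $\mathbb R^\ell$, whose middle block has $\ell-4$ components:
$$Y(b,r):=\begin{pmatrix}p(b)+\sum_ir_i\\-p(b)+\sum_ir_i\\-r\\ \psi(r_1)+b\\ \psi(r_1)-b\end{pmatrix},\qquad
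G(u):=\begin{pmatrix}u_1u_2+u_1^2-u_2^2-\varepsilon|u|^2\\u_1u_2-u_1^2+u_2^2-\varepsilon|u|^2\\-\varepsilon|u|^2e\\-u_1\\-u_2\end{pmatrix}.$$

Let $E$ be the image of $Y$, which is compact. A linear map sends $E$ onto the product of $\mathcal C$, the graph of $\psi$ over $[0,1]$, and $[0,1]^{\ell-5}$. The dimension of a product of compact sets is at least the sum of their dimensions [10]. This gives the stated bound on $\dim E$.

We claim that

$$y,y'\in E,\quad y+G(u)\le y'\quad\Longrightarrow\quad u=0,\quad y=y'. \tag{15}$$

Let $y=Y(b,r)$ and $y'=Y(b',r')$, and set
$$\alpha:=p(b)-p(b'),\qquad\beta:=b-b',\qquad\sigma:=\psi(r_1)-\psi(r_1'),\qquad t:=r-r'.$$
The inequality $y+G(u)\le y'$ reads

$$\begin{cases}u_1u_2+|u_1^2-u_2^2+\alpha|+\sum_it_i\le\varepsilon|u|^2,\\ t_i\ge-\varepsilon|u|^2,\qquad i=1,\dots,\ell-4,\\ u_1\ge\sigma+\beta,\qquad u_2\ge\sigma-\beta.\end{cases} \tag{16}$$

By (13) and the last line, Lemma 4.2 applies. Together with (14), it gives
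$$u_1u_2+|u_1^2-u_2^2+\alpha|\ge\gamma|u|^2-|t_1|.$$
The second line of (16) gives $t_1\ge|t_1|-2\varepsilon|u|^2$, and hence
$$\sum_it_i\ge|t_1|-(\ell-3)\varepsilon|u|^2 .$$
The first line now yields $\gamma|u|^2\le(\ell-2)\varepsilon|u|^2$, so $u=0$. Then (16) gives $t\ge0$ and $|\alpha|+\sum_it_i\le0$. Thus $t=0$ and $\alpha=0$, and $\beta=0$ by (13). This proves (15).

Take $F$ from Lemma 4.1 and set
$$f(z,u):=F(z)+G(u).$$
Suppose that $f(z,u)\le y'$ with $y'\in E$. Choose $y\in E$ with $y\le F(z)$. By (15), $u=0$ and $y=y'$, so $f(z,u)=y'$. This proves the last assertion of the theorem.

Finally, each point of $E$ is the value of $f$ at some $\bar x=(z,0)$ with $\nabla F(z)=0$ and $\nabla^2F(z)=0$. We have just shown that $\bar x$ is a vector minimum point. Its descent directions are those whose $u$-component is nonnegative, and $J'=\{1,\dots,\ell-2\}$. The coordinate directions $d^1,d^2$ of $u$ satisfy
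$$\nabla^2f_j(\bar x)(d^1,d^1)+\nabla^2f_j(\bar x)(d^2,d^2)=-4\varepsilon<0,\qquad j\in J'.$$
By Lemma 2.1 they share no multiplier. Hence $E\subseteq\Sigma_2(f)$. $\square$

COROLLARY 4.1: *For all integers $\ell\ge5$ and $k\ge2$, there exists $f\in C^k(\mathbb R^{k\ell+4},\mathbb R^\ell)$ such that*
$$\dim\Sigma_2(f)=\ell-\tfrac52 .$$

*Proof:* Let $f^M$ be the function of Theorem 4.1. Let $\chi$ be smooth, supported in $(-1/2,1/2)$ and equal to $1$ near $0$. Set
$$f(x,t):=\sum_{M\ge2}\chi(t-M)f^M(x).$$
For $t$ near $M$ we have $f(x,t)=f^M(x)$, so $\Sigma_2(f)\supseteq\Sigma_2(f^M)$. Letting $M\to\infty$ gives the lower bound, and Theorem 3.1 gives the upper one. $\square$

## 5. UPPER BOUNDS WITH HIGHER SMOOTHNESS

In the examples above, the number of variables grows linearly with $k$. We now show that this is unavoidable. We use two known results.

- If $g$ is a $C^s$ map, $s\geq1$, on a $C^s$ submanifold of $\mathbb R^n$, then the points where $g$ has rank at most $\nu$ have an image of dimension at most $\nu+n/s$. This follows from [8, 3.4.3].
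- If the maximum of two quadratic forms is nonnegative on a subspace, then so is one of their convex combinations [16].

THEOREM 5.1: *If $\ell\ge3$ and $f\in C^k(\mathbb R^n,\mathbb R^\ell)$ with $k\ge2$, then*
$$\dim\Sigma(f)\le\ell-3+\frac n{k-1}.$$
*In particular, $\dim\Sigma(f)\le\ell-3$ if $f\in C^\infty$. Equality holds in Example 2.1.*

*Proof:* Federer's theorem settles the points where $\nabla f$ has rank at most $\ell-3$. Consider any other local vector minimum point $\bar x$ without a fixed multiplier.

Since $\Lambda(\bar x)$ contains two independent vectors, $\nabla f(\bar x)$ has rank $\ell-2$ and $\Lambda(\bar x)$ spans its left kernel. All the vectors of this kernel therefore vanish on $J''$. Renumber the objectives so that the gradients of $f_3,\dots,f_\ell$ are independent at $\bar x$. Then $1,2\in J'$.

Take local $C^k$ coordinates $(a,b,z)$ with
$$a:=(f_j)_{j\in J'\setminus\{1,2\}},\qquad b:=(f_j)_{j\in J''}.$$
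The multiplier rule is invariant under this change, since the point considered is critical for $\theta\cdot f$ whenever $\theta$ is a multiplier.

Let $S$ be the set of the local vector minimum points in this chart which have no fixed multiplier and have the same set $J''$. Countably many such sets cover the points under consideration. At each point of $S$, the gradients of $g:=(f_1,f_2)$ are combinations of those of $a$. Hence the $C^{k-1}$ map $\Phi:=\nabla_{(b,z)}g$ vanishes on $S$.

Split $S$ according to the rank of $\nabla\Phi$. Near a point of $S$, a maximal family of components of $\Phi$ with independent gradients at that point defines a $C^{k-1}$ submanifold $V$. It contains the nearby points $x\in S$, and $T_xV=\ker\nabla\Phi(x)$ at those which have the same rank. Countably many such manifolds suffice. By Federer's theorem, it remains to show that $f|_V$ has rank at most $\ell-3$ at each such $x$.

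Suppose not. Then the $(a,b)$-components of the vectors of $T_xV$ take all values. Let $K:=\{d:d_a=0\}$, so that $D(x)=\{d\in K:d_b\le0\}$. Given $d\in K$, choose $v\in K\cap T_xV$ with $v_b=d_b$. Since $\nabla\Phi(x)v=0$, the map $\nabla^2g(x)(v,\cdot)$ vanishes on $K$. The other objectives are linear in these coordinates. Therefore
$$\nabla^2f(x)(d,d)=\nabla^2f(x)(d-v,d-v),\qquad d-v\in D(x).$$

The two-dimensional cone $\Lambda(x)\cup\{0\}$ has two generators $\theta^1,\theta^2$. By (2) and the last identity,
$$\max_{i=1,2}\ \theta^i\cdot\nabla^2f(x)(d,d)\ge0,\qquad\forall d\in K .$$
Yuan's lemma now gives a fixed multiplier at $x$, which is a contradiction. $\square$

## 6. CONCLUDING REMARKS

For unconstrained problems with at most five objectives, we have found the exact worst-case dimension of the set of values where the rule of [6] cannot be strengthened to a fixed multiplier. For any number of objectives, we have done the same for failures caused by two directions, and for all failures in $C^\infty$ problems.

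The upper bounds also hold under equality constraints with linearly independent gradients, of class $C^2$ in Theorem 3.1 and $C^k$ in Theorem 5.1. It is enough to apply them in countably many charts of the feasible region. They do not extend to inequality constraints. Indeed, on the region $u\in\mathbb R^2_+$, $r\in\mathbb R^{\ell-2}$, consider the objectives
$$u_1u_2\pm(u_1^2-u_2^2)-\tfrac14|u|^2+\sum_ir_i,\qquad-r_1,\ \dots,\ -r_{\ell-2}.$$
Every $(0,r)$ is a vector minimum point at which the two coordinate directions of $u$ share no multiplier. The corresponding values fill a subspace of dimension $\ell-2$.

One question is left open. For $\ell\ge6$, the proof of Lemma 2.2 no longer applies. Corollary 4.1 shows that $\dim\Sigma(f)$ can be at least $\ell-5/2$, but our matching upper bound concerns only $\Sigma_2(f)$. Can failures which need three or more directions occupy a set of larger dimension?
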